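# On Losses from Trade in Bilateral Oligopolies with Altruistic and Spiteful Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether altruistic and spiteful agents who trade through the Shapley–Shubik mechanism would be better off with the market closed. For every network of concerns, it determines, up to closure, the gains and losses that pure-strategy trade equilibria produce as endowments and concave utilities vary. Suppose that all concerns are altruistic and directed at the opposite side of the market, the case known to favour trade. Then some economy has a trade equilibrium that lowers everyone's internal utility if and only if every closed group of agents has spectral radius above one. Some economy has a trade equilibrium that everyone, by his own altruistic preferences, ranks below no trade if and only if each agent cares about somebody, however little. In some economies with arbitrarily weak altruism, this is the only trade equilibrium. The paper also classifies same-side altruism and both kinds of spite, and bounds sharply the loss that all traders can suffer at once.

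*JEL classification:* D43, D51, D64.

*Keywords:* Bilateral oligopoly, altruism and spitefulness, gains from trade, autarky.

## 1 Introduction

A selfish trader never regrets that a market is open, since he can stay out of it. A trader who cares about others has no such protection: if he stays out, the others still trade, and his absence changes their terms. In this paper, we ask whether a market can leave all of its participants worse off than they would be without it.

We work with the bilateral oligopolies of Gabszewicz and Michel (1997), in which the two sides of a market exchange their commodities through the mechanism of Shapley and Shubik (1977). These games always have a non-trade equilibrium, and much of the literature looks for conditions under which they have another (Cordella and Gabszewicz, 1998; Bloch and Ferrer, 2001; Dickson and Hartley, 2008).

Lombardi and Tonin (2018) let each agent maximize a weighted sum of his own and other agents' internal utilities. They find that altruism toward the opposite side is favourable to trade, and give examples in which same-side altruism, or spite toward either side, eliminates it. They do not ask whether the agents benefit from the trade that takes place. Under perfect competition, internal utilities cannot fall, because agents behave as if they were selfish (Dubey and Shubik, 1985; Dufwenberg et al, 2011).

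Our main theorem describes, for an arbitrary network of concerns and up to closure, all vectors of equilibrium gains generated by concave utilities. From it we derive the table below. Here $\underline\rho$ is the smallest spectral radius of the absolute weights within a group that has no concern for outsiders. "Can" means at some trade equilibrium of some economy with the given network.

| All concerns are | Everyone can lose internal utility | Everyone can prefer no trade |
|---|---|---|
| altruistic, opposite side | iff $\underline\rho>1$ | iff $\underline\rho>0$ |
| altruistic, same side | never | never |
| spiteful, opposite side | never | iff $\underline\rho>1$ and some economy has trade |
| spiteful, same side | iff $\underline\rho>1$ | iff $\underline\rho>1$ |

The ranking suggested by existence is thus reversed. Same-side altruism may prevent trade, but the trade it allows harms nobody. Opposite-side altruism is the only one of the four cases in which arbitrarily weak concerns can make everyone prefer no trade, and it can do so when the trade equilibrium is unique. We also find the largest fraction of their endowments that all traders can lose together. Its supremum is one half under altruism alone or spite alone, and two thirds under both.

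That altruism can lower welfare is known from models of the family (Bernheim and Stark, 1988) and from the price of anarchy of congestion and cost-sharing games (Chen et al, 2011). Savva et al (2026) obtain a related negative result in implementation theory. Bergstrom (1989, 1999) identifies a similar threshold of excessive benevolence in systems of interdependent utilities. Schaffer (1989) observes that spite toward rivals expands output, and Dufwenberg et al (2011) show that other-regarding preferences can make competitive equilibria inefficient. To our knowledge, the networks under which a market does worse than autarky have not been characterized before. Our bounds replace utilities by their tangents, a device borrowed from Johari and Tsitsiklis (2004). The main new step is a construction that attains these bounds for every network, although payoffs need not be concave in general.

Section 2 sets out the model and Section 3 gives the general results. Sections 4 and 5 treat altruism and spite, and Section 6 concludes. Proofs are in the appendix.

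## 2 Mathematical model

The finite set of agents is $I=I^1\cup I^2$. Agents of type 1 own only commodity $x$, and agents of type 2 own only commodity $y$. For a type $t$, we write $t'$ for the other type.

**Assumption 1** Each of $I^1$ and $I^2$ has two or more members.

Agent $i$ owns $w_i>0$ units of his commodity. We write his bundle as $(r_i,q_i)$, where $r_i$ is what he retains of that commodity and $q_i$ is what he acquires of the other. He maximizes the Edgeworth utility

$$V_i=\sum_{j\in I}\gamma_i^j\,u_j(r_j,q_j),\qquad \gamma_i^i=1,\quad -1\le\gamma_i^j\le1 .$$

We call the matrix $\gamma$, whose row $i$ is $(\gamma_i^j)_j$, the *network*, and the pair $(u,w)$ the *economy*.

**Assumption 2** Each internal utility $u_i:\mathbb R^2_+\to\mathbb R$ is continuous, concave and strictly increasing in both arguments. Its partial derivatives are continuous, and may be infinite on the boundary.

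**Assumption 3** For every $i$ and every $r>0$, $\partial u_i(r,0)/\partial q=\infty$.¹

Agent $i$ offers $a_i\in[0,w_i]$, and he is *active* if $a_i>0$. Let $A_t$ be the total offer of type $t$. If $A_1,A_2>0$, an agent $i\in I^t$ has market share $s_i=a_i/A_t$ and receives

$$(r_i,q_i)=(w_i-a_i,\;s_iA_{t'}).\tag{1}$$

Otherwise, everyone keeps his endowment. This defines the game $\Gamma(\gamma)$. A *trade equilibrium* is a pure-strategy Nash equilibrium with $A_1,A_2>0$. It is *strict* if every unilateral deviation lowers the deviator's payoff.

**Definition 1** At a trade equilibrium, the *gain* of agent $i$ is $\Delta_i=u_i(r_i,q_i)-u_i(w_i,0)$. He *loses more than the fraction* $\ell\in[0,1)$ if $u_i(r_i,q_i)<u_i((1-\ell)w_i,0)$. There is *common loss* if $\Delta\ll0$, and *common regret* if $\gamma\Delta\ll0$.

The symbols $\ll$ and $\gg$ denote strict inequality in every coordinate. Common regret means that every agent, judging by $V_i$, strictly prefers the non-trade equilibrium.

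We say that $\gamma$ *admits* an outcome if it occurs at a trade equilibrium of some economy satisfying Assumptions 2–3. Assumption 1 holds throughout. Our impossibility results do not use Assumption 3.

¹ The arXiv version of Lombardi and Tonin (2018) imposes this condition on one agent only, which does not ensure trade. Take selfish agents with utilities $r+\sqrt q$ and $r+q$ on side 1, and two with utility $r+q$ on side 2. A lone active agent would reduce his offer, so trade requires all four to be active. The linear agents then need both $A_2>A_1$ and $A_1>A_2$. We do not use their existence theorem.

## 3 Gains and losses from trade

Define the *stake* of an active agent $j$ as $e_j=q_j\,\partial u_j/\partial q$, and let $e_j=0$ if $j$ is inactive. Define the matrix $M$ by

$$M_{ij}=\gamma_i^j\ \text{ if $i$ and $j$ have the same type},\qquad M_{ij}=-\gamma_i^j\ \text{ otherwise}.$$

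In particular $M_{ii}=1$. When $A_1,A_2>0$, differentiating (1) gives, for $i\in I^t$,

$$\frac{\partial V_i}{\partial a_i}=-\frac{\partial u_i}{\partial r}+\frac{A_{t'}}{A_t}(1-s_i)\frac{\partial u_i}{\partial q}-\frac1{A_t}\sum_{j\ne i}M_{ij}e_j .\tag{2}$$

A negative entry of $M$ is therefore a reason to offer more. It stands for altruism toward a trading partner or spite toward a rival.

**Definition 2** A pair $(e,s)$ of strictly positive vectors in $\mathbb R^I$ is *admissible* if $\sum_{i\in I^t}s_i=1$ for $t=1,2$ and $s_i(Me)_i<e_i$ for all $i$. Let

$$D(\gamma)=\{\Delta\in\mathbb R^I:\ \text{for some admissible }(e,s),\ \ \Delta_i>s_i(Me)_i\text{ for all }i\}.$$

**Theorem 1** *Let $\gamma$ be any network.*

*(i) Under Assumption 2, the gain vector of every trade equilibrium lies in the closure of $D(\gamma)$.*

*(ii) Every point of $D(\gamma)$ is the gain vector of a strict trade equilibrium of an economy satisfying Assumptions 2–3.*

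Thus first-order conditions and the concavity of internal utilities are, up to closure, the only restrictions on gains. This is so even though spite can turn a solution of the first-order conditions into a payoff minimum, as in Example 3 of Lombardi and Tonin (2018). The same argument gives the exact size of the loss that a network can inflict on everyone.

**Theorem 2** *Let $\ell\in[0,1)$. A network admits a trade equilibrium at which every agent loses more than the fraction $\ell$ if and only if there is $e\gg0$ such that*

$$Me\ll0\qquad\text{and}\qquad\frac{\ell}{1-\ell}\sum_{i\in I^t}\frac{e_i}{|(Me)_i|}<1\quad\text{for }t=1,2.\tag{3}$$

*In particular, it admits common loss if and only if $Me\ll0$ for some $e\gg0$.*

**Corollary** *Let each type have at most $n$ agents, and let $\alpha,\beta\in[0,1]$. Suppose that weights on the opposite side are at most $\alpha$ and weights on the same side are at least $-\beta$. Put*

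$$\tau=\max\Big\{0,\ \alpha+\beta-\frac{1+\beta}{n}\Big\}.$$

*Under Assumption 2, at every trade equilibrium some active agent does not lose more than the fraction $\tau/(1+\tau)$.*

This fraction is below $1/2$ if $\alpha=0$ or $\beta=0$, and is always below $2/3$. The next example shows that the bound is sharp, even for identical agents and a unique trade equilibrium.

**Example 1.** There are $n$ agents of each type. Each gives weight $\alpha$ to every agent of the other type and $-\beta$ to every other agent of his own type. Suppose that $\tau>0$, fix $\eta>0$, and let

$$u_i(r,q)=r+\frac q{1+\tau}+\eta\sqrt q,\qquad w_i=1 .$$

Since $e_j\ge q_j/(1+\tau)$, equation (2) gives, for $i\in I^t$ with $s_i<1$,

$$\frac{\partial V_i}{\partial a_i}>-1+\frac{(1+\beta)(1-s_i)A_{t'}/A_t+\alpha}{1+\tau}.$$

As $1+\tau=(1+\beta)(1-1/n)+\alpha$, the derivative is positive whenever $A_t\le A_{t'}$ and $s_i\le1/n$. These two conditions hold for every offer of $i$ when all others offer everything, so that profile is an equilibrium.

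Conversely, at any trade equilibrium choose $t$ with $A_t\le A_{t'}$. The smallest offer of type $t$ has a share of at most $1/n$, so it equals 1. Hence $A_t=n$, and then $A_{t'}=n$. The trade equilibrium is therefore unique. It gives everyone the internal utility of $1/(1+\tau)+\eta$ units of his own commodity, and $\eta$ can be arbitrarily small.

For instance, take $n=2$, $\alpha=3/4$, $\beta=0$ and $\eta=1/10$. All four altruists give away everything they own, and each sees his internal utility fall from $1$ to $0.9$. Each could do better for himself by offering less, but this would deprive the two agents he cares about.

## 4 Altruistic agents

Let $G$ be the matrix with $G_{ij}=|\gamma_i^j|$ for $j\ne i$ and with zero diagonal. A non-empty set $C\subseteq I$ is *closed* if $G_{ij}=0$ whenever $i\in C$ and $j\notin C$. Write $G_C$ for the corresponding principal submatrix and $\rho(G_C)$ for its spectral radius, and put

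$$\underline\rho=\min\{\rho(G_C):C\text{ is closed}\}.$$

Then $\underline\rho>0$ if and only if every agent has a non-zero concern for someone else. Indeed, an agent with no concerns forms a closed set of radius zero, while a non-negative matrix with positive row sums has positive radius.

**Theorem 3** *Let all weights be non-negative.*

*(i) Suppose that all concerns are for the opposite side. Then $\gamma$ admits common loss if and only if $\underline\rho>1$, and it admits common regret if and only if $\underline\rho>0$.*

*(ii) Suppose that all concerns are for the same side. Then, at every trade equilibrium, each active agent has a positive gain and no agent strictly prefers no trade.*

The two thresholds in (i) differ for the following reason. An altruist takes the other side's offers as given, so he values his own offer according to the *stake* of the person he cares about. But that person pays for what he receives, and his *gain* may be a tiny part of his stake. The altruist then bears a large loss to support a small gain. If the beneficiary cares about him even slightly, the beneficiary also wishes that the market were closed.

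Gains are non-negative at every equilibrium of the game with selfish agents. So, under common regret, every altruist would strictly prefer, by his own altruistic standard, any equilibrium of that game.

One might hope that weak altruism always leaves a better trade equilibrium on which to coordinate. It does not.

**Theorem 4** *For every $g\in(0,1]$, there are a set of agents, a network and an economy satisfying Assumptions 1–3 such that:*

- *each agent gives weight $g$ to one agent of the other type, and zero to all other agents;*
- *there is exactly one trade equilibrium;*
- *at this equilibrium there is common regret.*

Theorem 3 takes the two directions of altruism one at a time. When they are combined, common loss is still decided by the linear inequalities of Theorem 2. No comparably simple test for common regret should be expected.

**Proposition** *Deciding whether a network admits common regret is NP-hard, even if all weights on others are $0$ or $1/2$.*

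## 5 Spiteful agents

**Theorem 5** *Let all weights on others be non-positive.*

*(i) Suppose that all concerns are for the opposite side. Then gains are non-negative at every trade equilibrium. The network admits a trade equilibrium if and only if, for some $e\gg0$,*

$$\sum_{i\in I^t}\frac{e_i}{e_i+(Ge)_i}>1\quad\text{for }t=1,2.\tag{4}$$

*It admits common regret if and only if, in addition, $\underline\rho>1$.*

*(ii) Suppose that all concerns are for the same side. Then $\gamma$ admits common loss if and only if $\underline\rho>1$, and it admits common regret if and only if $\underline\rho>1$.*

Spite toward the opposite side makes agents offer less, which protects their internal utilities. Regret then comes only from seeing their enemies gain. Spite toward rivals makes agents offer more in order to depress their rivals' terms of trade, and this can make everyone lose.

**Example 2.** There are $n$ agents of each type. Each gives weight $-g<0$ to every agent of the other type and zero to his rivals, so $\underline\rho=ng$. Take the side with the smaller total stake. By Jensen's inequality, its sum in (4) is at most $n/(1+ng)$, and equal stakes attain this value on both sides. So no economy has a trade equilibrium if $g\ge1-1/n$, and the network admits common regret exactly when

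$$1/n<g<1-1/n .$$

## 6 Concluding remarks

With altruistic or spiteful agents, a trade equilibrium need not be an improvement on autarky. We have determined, for every network, how much all agents can lose together. For each of the four configurations of Lombardi and Tonin (2018), we have also determined when they can all prefer no trade.

Two limitations should be noted. First, our characterizations range over all economies with a given network, and our constructions for weak altruism use agents with very different stakes. Second, apart from Example 1 and Theorem 4, the results concern some trade equilibrium rather than all of them. We do not know which networks admit an economy that has trade equilibria and common regret at every one of them.

## A Appendix

The first lemma bounds each agent's welfare by the stakes and shares.

**Lemma 1** *Let Assumption 2 hold. At a trade equilibrium, every active agent $i$ has $e_i>0$ and $s_i(Me)_i<e_i$, and for $\theta\in(0,1]$,*

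$$u_i(r_i,q_i)-u_i(\theta w_i,0)\ge(1-\theta)e_i+\theta s_i(Me)_i .\tag{5}$$

*In particular, every agent, active or not, has*

$$\Delta_i\ge s_i(Me)_i .\tag{6}$$

**Proof.** An active agent $j$ has $q_j>0$, so his stake is finite and positive by concavity and strict monotonicity. An active agent $i$ can lower his offer slightly without closing the market, so the left derivative (2) is non-negative. This forces $\partial u_i/\partial r$ to be finite, even if $r_i=0$. Put $c_i=a_i\,\partial u_i/\partial r>0$. Multiplying (2) by $a_i$ gives

$$c_i\le e_i-s_i(Me)_i .$$

By concavity, and since $\theta w_i-r_i\le\theta a_i$,

$$u_i(\theta w_i,0)\le u_i(r_i,q_i)+\frac{\partial u_i}{\partial r}(\theta w_i-r_i)-e_i\le u_i(r_i,q_i)+\theta c_i-e_i .$$

The two displays give (5), and $\theta=1$ gives (6). For an inactive agent, both sides of (6) are zero. ∎

The second lemma shows that this bound can be approached. The utilities are chosen so that, after any unilateral deviation, the utility of every other agent is linear in the deviator's offer. The signs of the concerns then do not affect concavity.

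**Lemma 2** *Let $(e,s)$ be admissible, let $d\gg0$, and put $c_i=e_i-s_i(Me)_i$. Some economy satisfying Assumptions 2–3 has $u_i(\theta w_i,0)=\theta c_i$ for all $i$ and $\theta\ge0$, and has a strict trade equilibrium with internal utilities $e_i+d_i$.*

**Proof.** Define

$$\varphi(z)=\begin{cases}z,&z\le1,\\2-1/z,&z\ge1,\end{cases}\qquad\psi(z)=\begin{cases}2\sqrt z-z,&z\le1,\\1,&z\ge1.\end{cases}$$

Both functions are concave, non-decreasing and continuously differentiable for $z>0$. Moreover, $\varphi$ is strictly increasing and $\psi'(0)=\infty$. Let $\delta=\min_js_j$. By Assumption 1, $1-s_i\ge\delta$ for all $i$. Set $w_i=s_i$ and

$$u_i(r,q)=c_i\frac r{s_i}+e_i\,\varphi\Big(\frac q{s_i}\Big)+d_i\,\psi\Big(\frac q{\delta s_i}\Big).$$

Since $c_i>0$, Assumptions 2–3 hold. If everyone offers his whole endowment, then $A_1=A_2=1$ and $q_i=s_i$, so utilities are $e_i+d_i$.

Let $i$ deviate to $(1-h)s_i$, with $h\in(0,1]$. The total offer of his side becomes $X=1-hs_i\in[\delta,1)$.

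- A rival $j$ obtains $q_j/s_j=1/X$, so his utility changes by $e_j(\varphi(1/X)-1)=hs_ie_j$.
- An agent $k$ of the other type obtains $q_k/s_k=X$, so his utility changes by $-hs_ie_k$.

In both cases the $\psi$ term stays constant, because $X\ge\delta$. The weighted sum of these changes is $hs_i((Me)_i-e_i)$.

Agent $i$ himself obtains $q_i/s_i=(1-h)/X\le1$. His $\psi$ term cannot rise, so his internal utility changes by at most

$$hc_i-\frac{h(1-s_i)e_i}{X}<hc_i-h(1-s_i)e_i .$$

The change in $V_i$ is therefore less than $h\,[c_i-e_i+s_i(Me)_i]=0$. ∎

We can now prove the results of Section 3.

**Proof of Theorem 1.** For (ii), apply Lemma 2 with $d_i=\Delta_i-s_i(Me)_i$. The gain of $i$ is $e_i+d_i-c_i=\Delta_i$.

For (i), start from the equilibrium stakes and shares. Give each inactive agent stake $\varepsilon$ and share $\varepsilon^2$, and rescale the active shares so that each side sums to one. For small $\varepsilon$ the new pair is admissible. For active agents this follows from the strict inequality in Lemma 1, and for the others from $s_i(Me)_i=O(\varepsilon^2)$. As $\varepsilon\to0$, each $s_i(Me)_i$ tends to its equilibrium value. By (6), $\Delta+(\eta,\dots,\eta)\in D(\gamma)$ for every $\eta>0$. ∎

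**Proof of Theorem 2.** Put $\theta=1-\ell$. If every agent loses more than the fraction $\ell$, then all are active, and (5) gives

$$-s_i(Me)_i>\frac{\ell}{1-\ell}\,e_i\quad\text{for all }i.\tag{7}$$

Hence $Me\ll0$. Dividing by $|(Me)_i|$ and summing over each side gives (3).

Conversely, (3) allows us to choose positive shares that sum to one on each side and satisfy (7). The pair $(e,s)$ is admissible because $Me\ll0$, and (7) says that $e_i<\theta c_i$. Apply Lemma 2 with $0<d_i<\theta c_i-e_i$. ∎

**Proof of the Corollary.** Suppose that every active agent loses more than the fraction $\tau/(1+\tau)$. By (5), $-s_i(Me)_i>\tau e_i$ for each of them. Take a side with the largest total stake, and rescale $e$ so that this total is 1. Put $K=\alpha+\beta$ and $k=1+\beta$. Each active $i$ on that side has $-(Me)_i\le K-ke_i$, so

$$s_i(K-ke_i)>\tau e_i\ge0 .$$

Thus $K-ke_i>0$ for these agents. Summing over them, we have $\sum e_i^2\ge1/n$, and so

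$$0<K-k\sum e_i^2\le K-k/n=\tau .$$

Jensen's inequality with weights $e_i$ now gives the contradiction

$$1=\sum s_i>\tau\sum\frac{e_i}{K-ke_i}\ge\frac{\tau}{K-k\sum e_i^2}\ge1 .\qquad∎$$

The next lemma uses two parts of the Perron–Frobenius theorem (Horn and Johnson, 2013, Chapter 8). The spectral radius of a non-negative matrix is an eigenvalue with a non-negative left eigenvector. If the matrix is irreducible, this eigenvalue also has a strictly positive right eigenvector.

**Lemma 3** *If $C$ is closed and $\rho(G_C)\le1$, then no $e\ge0$ satisfies $(Ge)_i>e_i$ for all $i\in C$. If $\underline\rho>1$, then $Ge\gg e$ for some $e\gg0$.*

**Proof.** Since $C$ is closed, the inequalities in the first claim read $G_Ce_C\gg e_C$. Multiplying by a non-negative left eigenvector $\pi$ for $\rho(G_C)$ gives $\rho(G_C)\,\pi\cdot e_C>\pi\cdot e_C\ge0$, which is impossible.

For the second claim, note that the minimal closed sets are disjoint and their matrices are irreducible. On each of them, let $e$ be a strictly positive right eigenvector for its spectral radius. Every other agent $i$ has a shortest directed path in $G$, of length $h(i)\ge1$, to a minimal closed set. Put $e_i=\varepsilon^{h(i)}$. For small $\varepsilon$, the next agent $j$ on this path satisfies $G_{ij}e_j>e_i$. ∎

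The last lemma produces regret from a set of losers about whom everyone else cares.

**Lemma 4** *Let $\gamma\ge0$, and let $L\subseteq I$ contain agents of both types. Suppose that some $e\gg0$ has $(Me)_i<0$ for all $i\in L$, and that every agent outside $L$ gives positive weight to a member of $L$. Then $\gamma$ admits common regret.*

**Proof.** Give each agent outside $L$ the share $\varepsilon$, and divide the remainder of each side equally among its members of $L$. As $\varepsilon\to0$, the vector $(s_i(Me)_i)_i$ tends to a vector $z$ that is negative on $L$ and zero elsewhere. The hypotheses give $\gamma z\ll0$. For small $\varepsilon$, the pair $(e,s)$ is therefore admissible, and $\Delta_i=s_i(Me)_i+\varepsilon$ defines a point of $D(\gamma)$ with $\gamma\Delta\ll0$. Apply Theorem 1(ii). ∎

We now turn to Sections 4 and 5. We write $\mathrm{Id}$ for the identity matrix.

**Proof of Theorem 3.** In (ii), $M=\gamma\ge0$, so (6) gives $\Delta_i\ge s_ie_i$ for all $i$. Both claims follow.

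In (i), $M=\mathrm{Id}-G$, and the claim on common loss follows from Theorem 2 and Lemma 3. If some agent $i$ cares about nobody, then $(\gamma\Delta)_i=\Delta_i\ge0$ by (6), so there is no common regret.

Otherwise, choose for each $i$ an agent $f(i)\ne i$ with $\gamma_i^{f(i)}>0$. Every cycle of $f$ contains both types. Form a set $R$ by picking one agent from each cycle, using both types if there are several cycles. Let $L=I\setminus R$. Then $f(R)\subseteq L$, so every agent outside $L$ cares about a member of $L$. Moreover, $L$ contains both types. If there is one cycle this follows from Assumption 1, and otherwise from $f(R)\subseteq L$.

Let $h(i)\ge0$ be the number of iterations of $f$ needed to reach $R$ from $i$. Put $e_i=\varepsilon^{h(i)}$, where $0<\varepsilon<\min_j\gamma_j^{f(j)}$. For $i\in L$,

$$(Me)_i\le\varepsilon^{h(i)}-\gamma_i^{f(i)}\varepsilon^{h(i)-1}<0 .$$

Lemma 4 applies. ∎

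**Proof of Theorem 4.** Put $\varepsilon=g^2/40$ and fix an integer $n>1+1/\varepsilon$, so that $(1+\varepsilon)(1-1/n)>1$. Let $\eta=\varepsilon/\sqrt n$ and $T=3n/2+1$. Each side has total endowment $T$ and consists of the following agents.

| Agents | Endowment | Internal utility | Weight $g$ on |
|---|---|---|---|
| one patron | $n/2$ | $(g/T)\,r+\eta\sqrt q$ | the opposite favourite |
| one favourite | $1$ | $r+(1+5\varepsilon)q+\eta\sqrt q$ | the opposite patron |
| $n$ ordinary agents | $1$ | $r+(1+\varepsilon)q+\eta\sqrt q$ | the opposite patron |

Consider a non-patron $i\in I^t$. Let $\lambda_i$ be the coefficient of $q$ in his utility, and let $q_P\le A_t$ be the amount acquired by the opposite patron. By (2),

$$\frac{\partial V_i}{\partial a_i}=-1+\frac{A_{t'}}{A_t}(1-s_i)\Big(\lambda_i+\frac\eta{2\sqrt{q_i}}\Big)+\frac{g\eta\sqrt{q_P}}{2A_t}.\tag{8}$$

For a patron, the derivative is at least $-g/T+g(1+5\varepsilon)s_F$, where $s_F$ is the opposite favourite's share. Two facts follow.

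(a) A non-patron of type $t$ has a positive derivative if $A_t\le A_{t'}$ and $s_i\le1/n$.

(b) A patron has a positive derivative if the opposite favourite offers 1, since then $s_F\ge1/T$.

By (a) and (b), it is an equilibrium for everyone to offer his whole endowment.

Now take any trade equilibrium. By symmetry, assume that $A_1\le A_2$. The smallest offer among the non-patrons of type 1 has a share below $1/n$, so it equals 1 by (a). All these agents therefore offer 1. Hence $n+1\le A_1\le A_2\le T$, and $p=A_1/A_2\ge2/3$.

The ordinary agents of type 2 offer at least $A_2-n/2-1\ge n/2$ in total. One of them thus offers at least $1/2$ and acquires at least $1/3$. His derivative (8) is non-negative, and its last term is at most $\eta/2\le p\eta$. Therefore

$$1\le p\,(1+\varepsilon+2\eta)\le p\,(1+3\varepsilon).$$

The favourite of type 2 has a share below $1/n$, so his derivative exceeds

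$$-1+\frac{1+5\varepsilon}{(1+3\varepsilon)(1+\varepsilon)}\ge0 .$$

So both favourites offer 1, and by (b) both patrons offer everything. Then $A_1=T$, which forces $A_2=T$. This proves uniqueness.

At this equilibrium $q_i=w_i$ for all $i$. A non-patron gains at most $6\varepsilon$. A patron gains at most $\varepsilon-g/4$, because $n/(2T)\ge1/4$. In both cases $(\gamma\Delta)_i\le7\varepsilon-g^2/4<0$. ∎

**Proof of the Proposition.** Satisfiability remains NP-complete when each clause has only positive or only negative literals (Gold, 1978). We may assume that both kinds of clause occur.

For each variable $v$, create an agent $v^+$ of type 1 and an agent $v^-$ of type 2, who give weight $1/2$ to each other. For each positive clause create an agent of type 1, and for each negative clause an agent of type 2. A clause agent gives weight $1/2$ to the agents of his literals, who are on his own side. All other weights on others are zero.

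Suppose that there is common regret, and let $L=\{i:\Delta_i<0\}$. By (6), members of $L$ have $(Me)_i<0$. So $L$ contains no clause agent. Nor can it contain both $v^+$ and $v^-$, as this would require $e_{v^+}<e_{v^-}/2$ and $e_{v^-}<e_{v^+}/2$. Since each clause agent regrets trade, one of his literals is in $L$. Setting $v$ true exactly when $v^+\in L$ therefore satisfies the formula.

Conversely, given a satisfying assignment, let $L$ be the set of true literals. It contains both types, and every other agent cares about one of its members. Take $e_i=1$ on $L$ and $e_i=3$ elsewhere. Then $(Me)_i=-1/2$ on $L$, and Lemma 4 applies. ∎

**Proof of Theorem 5.** In both parts, $\gamma=\mathrm{Id}-G$, so common regret means $G\Delta\gg\Delta$.

(i) Here $M=\mathrm{Id}+G$, so $\Delta\ge0$ by (6). By Theorem 1, the network admits a trade equilibrium exactly when an admissible pair exists. Admissibility reads $s_i<e_i/(e_i+(Ge)_i)$, and shares of this kind exist exactly when (4) holds.

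Since $\Delta\ge0$, common regret implies $\underline\rho>1$ by Lemma 3. Conversely, suppose that (4) holds and $\underline\rho>1$. Scaling $e$ down preserves admissibility, so $D(\gamma)$ contains every $\Delta\gg0$. By Lemma 3, one such vector satisfies $G\Delta\gg\Delta$. Apply Theorem 1(ii).

(ii) Here $M=\mathrm{Id}-G$, and the claim on common loss follows from Theorem 2 and Lemma 3. If $\underline\rho>1$, take $e\gg0$ with $Ge\gg e$ and any positive shares summing to one on each side. This pair is admissible, and $\Delta=e$ lies in $D(\gamma)$. By Theorem 1(ii), the network admits common regret.

Finally, suppose that there is common regret and that some closed set $C$ has $\rho(G_C)\le1$. Then $(\mathrm{Id}-G_C)\Delta_C\ll0$. If $\rho(G_C)=1$, multiplying by a non-negative left eigenvector gives $0<0$. If $\rho(G_C)<1$, then $(\mathrm{Id}-G_C)^{-1}=\sum_{m\ge0}G_C^m\ge\mathrm{Id}$, so $\Delta_C\ll0$. By (6), the equilibrium stakes then satisfy $(Ge)_i>e_i$ for all $i\in C$, which contradicts Lemma 3. ∎
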